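# Patch Attention in Context: Effective Context Length and the Choice of Patch Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained forecaster must infer the dynamics of a new series from its context window. We determine how well content-dependent softmax attention over patches can do this. Consider $m$ heads, window length $L$, and a patch length $p$ that covers the relevant memory. Over classes of Gaussian autoregressions, the minimax regret equals, up to constants, that of an unrestricted forecaster that sees only $\min\{L,\,m(L/p+p)\}$ observations. The lower bound allows any depth of forecast-token attention, arbitrary weights, exact arithmetic and any read-out. One layer attains it. For fixed attention weights the same quantity is the number of parameters to estimate, which has been used to justify $p=\sqrt L$. Here it is a sample size, so $\sqrt L$ is the worst of these patch lengths. We also prove that shorter patches fail at finite numerical resolution, derive the resulting optimal patch length, and compute the exact asymptotic efficiency for analytic families of state-space models.

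## 1 INTRODUCTION

Attention-based forecasters usually cut a history of length $L$ into $N=L/p$ patches of length $p$ (Nie et al., 2023). Pretrained models apply this tokenization to series they have never seen (Das et al., 2024). The forecasting rule for such a series cannot be stored in the weights. It has to be estimated from the window, and patch length affects how well this can be done.

Chen, Chen and Wang (2026) developed a statistical theory for the opposite case, in which attention weights ignore the input and all series share one law. They identify $m$ heads with the $N\times p$ matrices of rank at most $m$, a class of dimension

$$
d_m(p)=\begin{cases} m(N+p-m), & m<\min\{N,p\},\\ L, & \text{otherwise.}\end{cases}\tag{1}
$$

Their estimation bound grows with $d_m(p)$ and therefore favors $p=\sqrt L$. They leave content-dependent attention open. Their rank identity gives no lower bound for it, their result on mixtures of systems assumes oracle weights, and they state the weakness of pointwise tokens only as a hypothesis.

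We show that (1) also governs content-dependent attention, with the opposite meaning. A head learns $N$ scores and $p$ averaged values, and each is a linear function of the window once the earlier ones are known. The main difficulty is that these functions are chosen adaptively. A well-chosen measurement can be far more informative than one observation, and the query lets attention concentrate on the single functional of the dynamics that the current forecast needs. We prove that these freedoms gain only a constant factor.

There are four results:

- **(i)** matching bounds that identify $d_m(p)$ as the effective context length;
- **(ii)** the exact local minimax constant when $m/p$ converges and $p\ll N$;
- **(iii)** a proof of the weak-token hypothesis and the patch-length law that follows;
- **(iv)** an analogous result for arbitrary decoders behind a linear patch embedding.

**Related work.** The closest analyses of in-context forecasting concern linear attention on overlapping tokens, with one token per time step. Cole et al. (2025) obtain error $O(\log L/L)$ at logarithmic depth and a positive floor for a family of one-layer models. Zhou et al. (2025) find a gap of order $1/L$ between one layer and the best linear predictor. Neither addresses the tradeoff between heads and non-overlapping patches. Letey et al. (2026) study a different loss of effective context, caused by correlated prompts.

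Several tools are borrowed. We use the van Trees inequality (Gill and Levit, 1995), the missing-information identity (Louis, 1982), and Gaussian conditioning on adaptive queries (Simchowitz et al., 2018). Compressive covariance estimation is a related problem (Azizyan et al., 2018; Eldar et al., 2020). Linearizing softmax with an extra head follows von Oswald et al. (2023). The weak-token proof combines a communication reduction, as in Sanford et al. (2024), with a matrix-valued, infinitesimal form of an inequality of Hadar et al. (2019), which we prove directly.

## 2 PATCH ATTENTION AS ADAPTIVE MEASUREMENT

This section defines the model and counts what it reads from the window.

Let $p$ divide $L$ and put $Z[j,s]=X_{t-jp-s}$ for $0\le j<N$ and $0\le s<p$. Row $j$ is the patch $x_j\in\mathbb R^p$. A forecast token starts from the latest patch and queries all patches. After $a-1$ heads its state is $c_{a-1}=(x_0,o_1,\ldots,o_{a-1})$, and head $a$ returns

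$$
o_a=\sum_{j=0}^{N-1}\alpha_{a,j}x_j,\qquad \alpha_{a,j}=\frac{\exp(\kappa_{a,j}^\top x_j+\pi_{a,j})}{\sum_i\exp(\kappa_{a,i}^\top x_i+\pi_{a,i})}.\tag{2}
$$

The keys $\kappa_{a,j}\in\mathbb R^p$ and positional scores $\pi_{a,j}\in\mathbb R\cup\{-\infty\}$ are arbitrary measurable functions of $c_{a-1}$, with at least one finite $\pi_{a,j}$. The forecast $\hat\mu$ is an arbitrary measurable function of $c_m$. We call this an *$m$-head network*. It has *one layer* if all keys and positional scores depend on $x_0$ alone.

The model includes affine patch embeddings, masks, absolute and rotary position encodings of the keys, linear value maps of any width, and any processing of the forecast token between heads. The head count is the total over layers and queries. Cross-attention forecasters follow this pattern (Kim et al., 2024). Some restriction on the query is necessary, since an arbitrary function of the window could carry the forecast itself.

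An *adaptive linear measurement* is a linear function of the window whose coefficients depend on earlier measurements and on independent randomness.

**Lemma 1 (Measurement count).** *The forecast of an $m$-head network is determined by at most $\min\{L,\ p+m(N+p)\}\le4d_m(p)$ adaptive linear measurements.*

*Proof.* Measure $x_0$. For each head, measure the $N$ numbers $\kappa_{a,j}^\top x_j$. They determine $\alpha_a$, so the $p$ coordinates of $o_a$ are then linear measurements. Alternatively, measure all $L$ observations. If $m<\min\{N,p\}$, then $d_m(p)\ge m(N+p)/2$. ∎

The count is unchanged if all scores join the state and softmax is replaced by any other function of them. Lower bounds based on Lemma 1 therefore cover positional terms in the values, and also the unnormalized attention of Chen et al. with keys affine in the patch.

Only the lower bound for weak tokens needs a limit on numerical accuracy. For $b\ge\log_2(2mL)$, a network has *resolution $b$* if every $|\kappa_{a,j}|$ and every finite $|\pi_{a,j}|$ is at most $2^b$, and each $o_a$ is perturbed by independent $N(0,4^{-b}I)$ noise before it joins the state. Lemma 1 still applies.

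## 3 THE EFFECTIVE CONTEXT LENGTH

### 3.1 The Class of Systems

Consider stationary processes

$$
X_{t+1}=\mu+\sigma\varepsilon_{t+1},\qquad \mu=\sum_{\ell\ge1}\theta_\ell X_{t+1-\ell},
$$

with independent standard normal innovations. Put $A(z)=1-\sum_\ell\theta_\ell z^\ell$, so the spectral density is $f(\omega)=\sigma^2/|A(e^{i\omega})|^2$.

Fix $\chi\ge2$ and a nonincreasing *memory profile* with $0\le\tau_k\le\chi/(k+1)$. The class $\mathcal F$ consists of the processes satisfying

$$
\chi^{-1}\le\sigma^2\le\chi,\qquad \chi^{-1}\le|A(z)|\le\chi\ \ (|z|<1),\qquad \sum_{\ell>k}\theta_\ell^2\le\tau_k\ \ (k\ge0).
$$

Every stable Gaussian state-space model with positive measurement noise belongs to such a class with a geometric profile. Indeed, $A(z)$ is then rational, with no zero or pole in the closed disk.

The *regret* of a forecast is $\mathbb E(\hat\mu-\mu)^2$, its excess mean squared error over an oracle that knows the system. Let $\mathfrak R(m,p)$ be the infimum over $m$-head networks of the largest regret over $\mathcal F$. Let $\mathfrak R_b(m,p)$ be the same quantity at resolution $b$. Define

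$$
\Psi(n)=\min_{k\ge0}\{\tau_k+k/n\},
$$

the classical tradeoff for choosing an autoregressive order from $n$ observations (Shibata, 1980).

### 3.2 Matching Bounds

**Theorem 2 (Effective context length).** *There are constants $c,C>0$, depending only on $\chi$, such that for all $L$, all $p\mid L$ and all $m\ge1$,*

$$
c\,\Psi(d_m(p))\ \le\ \mathfrak R(m,p)\ \le\ C\{\Psi(d_m(p))+\tau_{\lfloor p/2\rfloor}\}.\tag{3}
$$

*The same bounds hold for $\mathfrak R_b(m,p)$. A one-layer network with constant keys attains the upper bound.*

When $p=L$, the network is an arbitrary function of the window and $\tau_{\lfloor L/2\rfloor}\le2\chi\Psi(L)$. Thus $\Psi(n)$ is, up to constants, the minimax regret of an unrestricted forecaster with $n$ observations. Theorem 2 says that, once patches cover the relevant memory, attention over $L$ observations is worth $d_m(p)$ of them. The lower bound is a Bayes risk under an explicit mixture of systems, so no amount of pretraining removes it.

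Two mechanisms attain the bound. When patches are numerous, a head reweights them by one coordinate and so extracts one regression example from each. This gives $mN$ examples. When patches are long, each head copies one of them, which gives $mp$ observations.

### 3.3 Exact Efficiency

The constant can be computed locally, at any fixed horizon $H\ge1$. Let $f_\theta(\omega)>0$ be a family of spectral densities, real-analytic in $(\theta,\omega)$ for $\theta$ near $0\in\mathbb R^r$. Analytically parametrized state-space models are the main example. Let $\mu_\theta$ be the oracle forecast of $X_{t+H}$, and put

$$
s=\nabla_\theta\log f_\theta\big|_{\theta=0},\qquad G=\nabla_\theta\mu_\theta\big|_{\theta=0}.
$$

Assume the components of $s$ are linearly independent. Using normalized Lebesgue measure on the circle, define

$$
J_\alpha(h)=\frac12\sup_{|U|\le\alpha}\int_U(h^\top s)_+^2+\frac12\sup_{|U|\le\alpha}\int_U(h^\top s)_-^2,\qquad V_\alpha(g)=\max_h\{2g^\top h-J_\alpha(h)\}.
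$$

Here $J_1$ is the usual Fisher information per observation. Let $\mathfrak R^M$ be the minimax regret of $m$-head networks over $\max_i|\theta_i|\le M/\sqrt L$.

**Theorem 3 (Exact efficiency).** *Suppose $L\to\infty$, $m/p\to\alpha\in(0,1)$, $p/N\to0$ and $p/\log L\to\infty$. Then*

$$
\lim_{M\to\infty}\liminf_{L}L\,\mathfrak R^M=\lim_{M\to\infty}\limsup_{L}L\,\mathfrak R^M=\mathbb E_{f_0}V_\alpha(G).
$$

*One layer attains this value.*

Attention therefore keeps the information in the fraction $\alpha$ of frequencies where the spectral score is most positive, and in the fraction $\alpha$ where it is most negative.

For one parameter, the efficiency relative to an unrestricted forecaster is $J_\alpha/J_1$. For a first-order autoregression with coefficient near zero, $s=2\cos\omega$, and the efficiency is

$$
2\alpha+\pi^{-1}\sin(2\pi\alpha)\quad\text{for }\alpha\le\tfrac12,\qquad 1\quad\text{for }\alpha\ge\tfrac12.
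$$

In this example, no information is lost exactly when there is at least one head for every two observations in a patch.

## 4 CHOOSING PATCH LENGTH

### 4.1 Weak Tokens

The term $\tau_{\lfloor p/2\rfloor}$ in (3) reflects a real obstruction. Dependence at lags of $p$ or more is invisible inside a patch, and pooling recovers almost none of it.

**Theorem 4 (Weak tokens).** *There is an absolute constant $c>0$ such that*

$$
\mathfrak R_b(m,p)\ge c\min\Big\{\tau_{p-1},\ \frac1{mpb}\Big\}.
$$

For first-order autoregressions with fixed $m$ and $b\asymp\log L$, pointwise tokens have regret at least $c/\log L$. Patches of length two have regret of order $1/L$, by Theorem 2.

### 4.2 The Memory–Sample Tradeoff

**Corollary 5 (Patch-length law).** *Write $d=d_m(p)$. Constants depend on $\chi$, and in (b) and (c) also on the profile.*

*(a) Finite order. If $\tau_k=1/r$ for $k<r$ and $\tau_k=0$ afterwards, then $\mathfrak R(m,p)\asymp\min\{1/r,\ r/d\}$ for all $p\ge2r$.*

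*(b) Geometric memory. If $\tau_k=K\rho^{2k}$ with $0<\rho<1$, then $\mathfrak R(m,p)\asymp(\log d)/d$ for all $p\ge C\log L$ and $L\ge2$.*

*(c) Polynomial memory. If $\tau_k=(k+1)^{-2\nu}$ with $\nu>1/2$, then whenever $p^{2\nu-1}\ge mb$,*

$$
\mathfrak R_b(m,p)\asymp p^{-2\nu}+d^{-2\nu/(2\nu+1)}.\tag{4}
$$

*For fixed $m$, $b\asymp\log L$ and $L$ a power of two, the smallest order of regret over $p\le\sqrt L$ is $L^{-\nu/(\nu+1)}$. It is attained exactly when $p\asymp L^{1/(2\nu+2)}$.*

In (a) and (b), the regret decreases with $d_m(p)$, which is smallest at $p=\sqrt L$. For fixed order $r$, balanced patches give regret of order $1/(m\sqrt L)$ when $m<\sqrt L$. Patches with $2r\le p=O(m+r)$ give the unrestricted rate $1/L$. The patch length that minimizes the cost of learning a rule from training data thus also minimizes the data available for learning it from the context.

**Extreme and intermediate patch lengths.** For fixed $m$ and $b\asymp\log L$, case (c) gives the following orders.

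| Patch length | Regret |
|---|---|
| $1$ | at least $1/\log L$ |
| $L^{1/(2\nu+2)}$ | $L^{-\nu/(\nu+1)}$ |
| $\sqrt L$ | $L^{-\nu/(2\nu+1)}$ |
| $L$ | $L^{-2\nu/(2\nu+1)}$ |

The improvement beyond $\sqrt L$ comes from passing raw patches to the unrestricted read-out. At $p=L$, attention does no work. In the range where attention does the estimation, the patch should be just long enough to cover the memory that can be estimated.

## 5 NONLINEAR DECODING AND SCOPE

In a full Transformer the patch tokens are also updated. A similar law holds for any such model behind a shared linear embedding, with width in place of head count. Let $\mathfrak R^{\rm emb}(w,p)$ be the minimax regret over $\mathcal F$ of forecasts $g(ZE)$, with $E\in\mathbb R^{p\times w}$ and $g$ measurable.

**Proposition 6 (Arbitrary decoding).** *For $1\le w<p$,*

$$
c\{\Psi(Nw)+\tau_w\}\le\mathfrak R^{\rm emb}(w,p)\le C\{\Psi(Nw)+\tau_{\lfloor w/2\rfloor}\}.
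$$

*For $w\ge p$, $\mathfrak R^{\rm emb}(w,p)\asymp\Psi(L)$.*

Chen et al. show that a narrow embedding can suffice for one known system. Across unknown systems, the effective context is $L\min\{1,w/p\}$.

The loss in Theorem 2 can be avoided by processing each patch nonlinearly before pooling. For $N\ge2$, an encoder that computes within-patch autocovariances, followed by one averaging head, has regret $O(\Psi(L)+\tau_{\lfloor p/2\rfloor})$. This is the construction of Proposition 6 with $w=p$. It agrees with the observation of Kim and Kim (2026) that PatchTST's feed-forward layers expose within-patch statistics.

Such an encoder must be wide. Token-wise layers with $w$ nonlinear units in total add only $wN$ measurements to Lemma 1. For $p\le N$, the full context can therefore be used only if $m+w\gtrsim p$.

The results have four limitations. They concern the best network and give no training guarantee, and the read-out attaining (3) is a minimum-distance map. Lemma 1 does not cover variance normalization of the patches. We have not proved Theorem 4 in exact arithmetic. Finally, our bounds need not match when $\tau_{\lfloor p/2\rfloor}$ dominates (3) and is much larger than the bound in Theorem 4.

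## 6 CONCLUSION

Content-dependent attention with $m$ heads has effective context length $d_m(p)$, whatever its depth and weights. Patches must cover the memory of the series. Beyond that point, lengthening them toward $\sqrt L$ wastes observations unless heads or encoder units are added. Whether pretraining finds the efficient heads constructed here remains open.

---

# Supplementary Materials

## A GUIDE AND NOTATION

Appendix B proves the lower bound of Theorem 2. Appendix C proves its upper bound and Proposition 6. Appendix D proves Theorem 4 and Corollary 5, and Appendix E proves Theorem 3.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a function or random variable. The window is $\mathbf X$, and $y=(X_t,\ldots,X_{t-k+1})^\top$ holds its latest $k$ entries. Autocovariances are $\gamma_\ell$, and $\Gamma_n(u)$ is the $n\times n$ Toeplitz matrix with symbol $u$. Constants $c,C$ may change between lines.

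We use two standard facts.

**Gaussian score.** Let $\mathbf X=\Gamma^{1/2}\xi$ with $\Gamma=\Gamma_L(f_\theta)$ and $\xi$ standard normal. A dot denotes a directional derivative in $\theta$. The score in that direction is

$$
\tfrac12(\xi^\top S\xi-\operatorname{tr}S),\qquad S=\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2},\qquad\|S\|\le\sup|\dot f/f|.\tag{5}
$$

**Gaussian Poincaré inequality** (Pisier, 1986). For $\mathbf X\sim N(0,\Gamma)$, smooth $F$ and $q\ge2$,

$$
\|F-\mathbb EF\|_q\le C_q\|\Gamma\|^{1/2}\,\big\||\nabla F|\big\|_q.\tag{6}
$$

## B INFORMATION IN ADAPTIVE MEASUREMENTS

The argument needs a van Trees inequality whose direction depends on the query, and a bound on the information in that direction.

**Lemma 7 (Query-dependent van Trees inequality).** *Let $\mathbf X$ have a centered Gaussian density $p_\theta$ with positive-definite covariance that is smooth in $\theta$. Give $\theta\in[-\delta,\delta]^r$ the prior $\lambda\propto\prod_i\cos^4(\pi\theta_i/2\delta)$. Let $T$ be a function of $\mathbf X$ and independent randomness that determines $y$ and $\hat\mu$. Let $G=G(y)$ be linear, let $h=h(y)$ be bounded, and put $Q=h^\top\nabla_\theta\log p_\theta(\mathbf X)$. Then*

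$$
\mathbb E\,h^\top G\le\|\hat\mu-\theta^\top G\|_2\,\big\{\|h^\top\nabla\log\lambda\|_2+\|\mathbb E(Q\mid\theta,T)\|_2\big\}.
$$

*Proof.* Assume the error $e=\hat\mu-\theta^\top G$ is square integrable. For fixed $\mathbf X$, integration by parts gives

$$
\int e\,h^\top\nabla_\theta(\lambda p_\theta)\,d\theta=h^\top G\int\lambda p_\theta\,d\theta.
$$

Hence $\mathbb E\,h^\top G=\mathbb E\{e(h^\top\nabla\log\lambda+Q)\}$. Since $e$ is a function of $(\theta,T)$, we may replace $Q$ by $\mathbb E(Q\mid\theta,T)$. Cauchy–Schwarz finishes the proof. ∎

For symmetric $S$, let $\|S\|_{(D)}^2$ be the sum of squares of its $D$ largest positive and $D$ most negative eigenvalues, using all of them if there are fewer.

**Lemma 8 (Information bound).** *Let $T$ record $D$ adaptive linear measurements of a standard normal vector $\xi$. Suppose the first $k\ge1$ are fixed and linearly independent, with values $y$. Let $S=S(y)$ be symmetric with $\|S\|\le K$, and put $Q=\frac12(\xi^\top S\xi-\operatorname{tr}S)$. There is $\zeta(y)\ge0$ with $\mathbb E\zeta\le CK^2k^2$ such that*

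$$
\mathbb E(Q^2\mid y)\le\tfrac12\|S\|_{\rm F}^2+\zeta,\qquad \mathbb E\{\mathbb E(Q\mid T)^2\mid y\}\le\tfrac12\|S\|_{(D)}^2+\zeta.
$$

*Proof.* Condition on any independent randomness. Let $P$ project onto the span of the measurement vectors, and put $P^\perp=I-P$.

Given $T$, the vector $P\xi$ is known and $P^\perp\xi\sim N(0,P^\perp)$. This follows by induction: each new vector is fixed given the past, and its measurement reveals at most one further coordinate of the remaining isotropic Gaussian. Therefore

$$
\operatorname{Var}(Q\mid T)=\tfrac12\|P^\perp SP^\perp\|_{\rm F}^2+|P^\perp SP\xi|^2.
$$

Apply the same description to the projection $P_0$ for the first $k$ measurements. It gives

$$
\operatorname{Var}(Q\mid y)\le\tfrac12\|S\|_{\rm F}^2+K^2|P_0\xi|^2,\qquad|\mathbb E(Q\mid y)|\le\tfrac12K(|P_0\xi|^2+k).
$$

Since $|P_0\xi|^2$ is chi-square with $k$ degrees of freedom, the first claim follows.

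Let $\lambda_i$ and $\lambda_i'$ be the decreasing eigenvalues of $S$ and of its compression to the range of $P^\perp$. With $D'=\operatorname{rank}P\le D$, Cauchy interlacing gives $\lambda_i\ge\lambda_i'\ge\lambda_{i+D'}$. Treating positive and negative parts separately,

$$
\|P^\perp SP^\perp\|_{\rm F}^2\ge\|S\|_{\rm F}^2-\|S\|_{(D)}^2.
$$

The second claim now follows from $\mathbb E\{\mathbb E(Q\mid T)^2\mid y\}=\mathbb E(Q^2\mid y)-\mathbb E\{\operatorname{Var}(Q\mid T)\mid y\}$. ∎

**Proposition 9 (Measurement lower bound).** *Every forecast based on $D\ge1$ adaptive linear measurements has regret at least $c\Psi(D)$ for some process in $\mathcal F$.*

*Proof. Step 1: the prior.* Assume $\tau_0>0$. If $\tau_0\ge1/D$, let $k$ be the largest integer with $\tau_{k-1}\ge k/D$, and put $\delta_0^2=1/D$. Otherwise put $k=1$ and $\delta_0^2=\tau_0$. In both cases

$$
\Psi(D)/3\le k\delta_0^2\le\tau_{k-1},\qquad k^2\le\chi D\le\chi/\delta_0^2.\tag{7}
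$$

Set $\delta=\delta_0/(8\sqrt\chi)$. Consider autoregressions of order $k$ with $\sigma=1$ and $\theta\in[-\delta,\delta]^k$. They satisfy $\sum|\theta_\ell|\le1/8$ and $|\theta|^2\le\tau_{k-1}$. So they belong to $\mathcal F$, and $3/4\le f_\theta\le4/3$.

Give the forecaster $y$ as $k$ additional initial measurements, lengthening the window if necessary. Its target is $\mu=\theta^\top y$. We apply Lemma 7 with $G=y$.

*Step 2: the direction.* Let $k'=\lceil k/2\rceil$ and $w_\ell=(1-|\ell-k'|/k')_+$. These weights are supported in $\{1,\ldots,k\}$ and satisfy $|w|^2\ge k/4$. Define

$$
u(\omega)=\sum_\ell w_\ell y_\ell e^{i\ell\omega},\qquad v=u/|u|,\qquad h_\ell=w_\ell\int v(\omega)e^{-i\ell\omega}.
$$

The $h_\ell$ are real because $v(-\omega)=\overline{v(\omega)}$. The polynomial $\sum h_\ell e^{i\ell\omega}$ is the convolution of $v$ with a modulated Fejér kernel, so its modulus is at most one. Hence

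$$
|h|\le1,\qquad |h^\top\nabla_\theta\log f_\theta|\le3.
$$

Moreover, $h^\top y=\int|u|$. Given $\theta$, each $u(\omega)$ is a centered complex Gaussian variable with second moment at least $\frac34|w|^2$. Thus $\mathbb E\,h^\top y\ge c\sqrt k$.

*Step 3: information in the data.* By (5), Lemma 8 and (7),

$$
\|\mathbb E(Q\mid\theta,T)\|_2^2\le C(D+k+k^2)\le C/\delta^2.
$$

*Step 4: information in the prior.* Here $h(y)$ and $\theta$ are dependent. Let $\mathbb E_0$ denote expectation when $y$ is instead standard normal and independent of $\theta$. The coordinates of $\nabla\log\lambda$ are independent and centered, with fourth moments $C/\delta^4$. Therefore $\mathbb E_0(h^\top\nabla\log\lambda)^4\le C/\delta^4$.

Put $\Delta=\Gamma_k(f_\theta)-I$. Then $\|\Delta\|\le1/3$ and $\|\Delta\|_{\rm F}^2\le k\|f_\theta-1\|_2^2\le Ck^2\delta^2\le C$. The likelihood ratio of $y$ consequently has second moment $\det(I-\Delta^2)^{-1/2}\le C$ under $\mathbb E_0$. Cauchy–Schwarz gives $\|h^\top\nabla\log\lambda\|_2^2\le C/\delta^2$.

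Lemma 7 now bounds the Bayes regret below by $ck\delta^2$, which is at least $c\Psi(D)$ by (7). ∎

Lemma 1, Proposition 9 and $\Psi(4d)\ge\Psi(d)/4$ prove the lower bound in Theorem 2.

## C ATTAINING THE BOUND

### C.1 From autocovariances to forecasts

**Lemma 10 (Read-out).** *Let $k,n\ge1$. Suppose $\mathbb E(\hat\gamma_\ell-\gamma_\ell)^2\le C_1/n$ for $0\le\ell\le k$, uniformly over $\mathcal F$. Suppose the $\hat\gamma_\ell$ depend only on independent noise and on $(X_s)_{s\le t-k+1-\Lambda}$, where $\Lambda\ge n/C_1$. Then some function of $(\hat\gamma,y)$ has regret at most $C(\tau_k+k/n)$ over $\mathcal F$, with $C$ depending only on $\chi$ and $C_1$.*

*Proof. Step 1: stability.* Take $f,f'\in\mathcal F$, and put $g=1/f$ and $g'=1/f'$. All four functions lie between $\chi^{-3}$ and $\chi^3$. Let $\Pi$ project onto frequencies $|\ell|\le k$.

Write $A=A_k+R$, with $A_k$ of degree at most $k$ and $\|R\|_2^2\le\tau_k$. The frequencies of $|A|^2$ above $k$ come from $R\bar A$, and those below $-k$ are their conjugates. Hence $\|(I-\Pi)g\|_2\le C\sqrt{\tau_k}$, and the same holds for $g'$.

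Since $f-f'=ff'(g'-g)$,

$$
c\|g-g'\|_2^2\le\int(f-f')(g'-g)\le\|g-g'\|_2\big\{\|\Pi(f-f')\|_2+C\sqrt{\tau_k}\big\}.
$$

The function $-\log A$ is the positive-frequency part of $\log f$, and $|A-A'|\le\chi|\log A-\log A'|$. It follows that

$$
|\theta-\theta'|^2\le C\|\log f-\log f'\|_2^2\le C\Big\{\sum_{\ell=0}^k(\gamma_\ell-\gamma_\ell')^2+\tau_k\Big\}.\tag{8}
$$

Fix a countable subset of $\mathcal F$ that is dense with respect to $(\gamma_0,\ldots,\gamma_k)$. Choose its first member whose distance to $\hat\gamma$ is within $1/n$ of the infimum, and call its coefficients $\hat\theta$. By (8),

$$
\mathbb E|\hat\theta-\theta|^2\le C(\tau_k+k/n).
$$

Also $|\hat\theta-\theta|\le2\sqrt\chi$ always.

*Step 2: dependence across the gap.* Write $1/A(z)=\sum\psi_jz^j$. Summing over dyadic blocks and using $\tau_j\le\chi/(j+1)$ gives, for $\eta>0$,

$$
\sum_\ell\theta_\ell^2|e^{i\ell\eta}-1|^2\le C\eta.
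$$

Because $|A|\ge1/\chi$, Parseval's identity gives the same bound for $\psi$. The average of $|e^{ij\eta}-1|^2$ over $\eta\in[0,2/\Lambda]$ is at least one when $j\ge\Lambda$. Therefore $\sum_{j\ge\Lambda}\psi_j^2\le C/\Lambda$.

Write $y=y'+y''$, where $y''$ is the conditional mean of $y$ given $(X_s)_{s\le t-k+1-\Lambda}$. Then $\mathbb E|y''|^2\le Ck/\Lambda$. The vector $y'$ is independent of $\hat\theta$ and has covariance at most $\chi^3I$.

The forecast $\sum_{\ell\le k}\hat\theta_\ell y_\ell$ thus has regret at most $C\{\mathbb E|\hat\theta-\theta|^2+\mathbb E|y''|^2+\tau_k\}$. ∎

### C.2 Proof of the upper bound in Theorem 2

Write $d=d_m(p)$. It suffices to obtain regret $C(\tau_k+k/d)$ for every $k\le p/2$, because

$$
\min_{k\le p/2}\{\tau_k+k/d\}\le\Psi(d)+\tau_{\lfloor p/2\rfloor}.
$$

For $k=0$, forecast zero. For $k\ge1$, the vector $y$ is part of $x_0$, so we only need to supply $\hat\gamma$ for Lemma 10.

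*Long patches, $p\ge N$.* Use masks so that head $a$ copies patch $a$, for $a\le\min\{m,N-1\}$. The read-out sees the latest $n=\min\{m+1,N\}p\ge d/2$ observations.

If $n<8k$, the zero forecast has regret at most $C\le Ck/d$. Otherwise, estimate each $\gamma_\ell$ by averaging the lag-$\ell$ products in the older half. There are at least $n/4$ products, and the gap to $y$ is at least $n/4$. Each observation enters at most two products, so (6) bounds the variance by $C/n$.

*Numerous patches, $N>p\ge2$.* Put $m'=\min\{m,\lfloor p/2\rfloor\}$, so that $d\le3m'N$. Mask all but the oldest $\lfloor N/2\rfloor$ patches. The gap to $y$ is then at least $L/4$.

For $0\le i<m'$, let one head use the $i$th coordinate vector as its key, and call its output $o^{(i)}$. Define

$$
\hat\gamma_\ell=\frac1{m'}\sum_{i<m'}o^{(i)}[i+\ell],\qquad0\le\ell\le k.
$$

All indices lie inside a patch. Fix $\ell$, and put

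$$
W_{ij}=e^{Z[j,i]-\gamma_0/2},\qquad U_{ij}=W_{ij}(Z[j,i+\ell]-\gamma_\ell).
$$

Gaussian integration by parts gives $\mathbb EW_{ij}=1$ and $\mathbb EU_{ij}=0$. With bars denoting averages over the retained $j$,

$$
o^{(i)}[i+\ell]-\gamma_\ell=\bar U_i+\bar U_i(1-\bar W_i)/\bar W_i.
$$

Each observation enters at most two of the $U_{ij}$. So (6) bounds the variance of $m'^{-1}\sum_i\bar U_i$ by $C/(m'N)$. It also gives

$$
\|\bar U_i\|_6+\|1-\bar W_i\|_6\le C/\sqrt N.
$$

Jensen's inequality gives $\|1/\bar W_i\|_6\le C$. By Hölder's inequality, the remainder has $L^2$ norm at most $C/N$. Since $m'<N$, we obtain $\mathbb E(\hat\gamma_\ell-\gamma_\ell)^2\le C/(m'N)$.

Lemma 10 applies in both cases. At resolution $b$, the keys are admissible, and the noise adds at most $C4^{-b}\le C/L$ to each mean squared error. ∎

### C.3 Proof of Proposition 6

The case $w\ge p$ is the unrestricted problem. Let $w<p$. Proposition 9 gives the lower bound $c\Psi(Nw)$.

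For the second lower bound, choose $\theta\in\mathbb R^p$ supported on its first $w+1$ coordinates, with $E^\top\theta=0$ and $|\theta|^2=\tau_w/(4\chi)$. Then $\sum|\theta_\ell|\le1/2$, so the autoregression with $\sigma=1$ belongs to $\mathcal F$.

For this Gaussian process, the best decoder is linear in $ZE$. Its coefficient vector on the window is orthogonal to $\theta$. Its regret is therefore at least $|\theta|^2\min f\ge c\tau_w$.

For the upper bound, let $E$ keep the latest $w$ entries of each patch, and take $k\le w/2$. If $N=1$, apply Theorem 2 to a window of length $w$. Otherwise, average the within-patch products over the oldest $\lfloor N/2\rfloor$ patches. By (6), the variance is at most $C/(Nw)$. The gap is at least $L/4$, so Lemma 10 applies. ∎

## D WEAK TOKENS

### D.1 Information in a two-party exchange

**Lemma 11 (Bilinear information bound).** *Let $\xi,\xi'$ be independent standard normal vectors. Let $T$ take finitely many values, each on a product set, and let $\mathsf H(T)$ be its entropy in nats. For every matrix $S$,*

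$$
\|\mathbb E(\xi^\top S\xi'\mid T)\|_2^2\le2\|S\|^2\,\mathsf H(T).
$$

*Proof.* Given $T$, the two vectors are independent. Write their conditional means as $a,a'$ and their conditional covariances as $I+U,I+V\succ0$. Then $\mathbb EU=-\mathbb E\,aa^\top$ and $\mathbb EV=-\mathbb E\,a'a'^\top$.

The bilinear form has second moment $\|S\|_{\rm F}^2$, and its conditional variance is at least $\operatorname{tr}\{(I+U)S(I+V)S^\top\}$. Subtracting,

$$
\|\mathbb E(\xi^\top S\xi'\mid T)\|_2^2\le\|S\|^2\,\mathbb E(|a|^2+|a'|^2)-\mathbb E\operatorname{tr}(USVS^\top).
$$

Let $\varphi(u)=u-\log(1+u)\ge0$. The inequality $\log\{(1+u)(1+v)\}\le u+v+uv$ says that $-uv\le\varphi(u)+\varphi(v)$.

In eigenbases of $U$ and $V$, the squared entries of $S$ have row and column sums at most $\|S\|^2$. Hence

$$
-\operatorname{tr}(USVS^\top)\le\|S\|^2\{\operatorname{tr}\varphi(U)+\operatorname{tr}\varphi(V)\}.
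$$

The quantity $\frac12\{|a|^2+\operatorname{tr}\varphi(U)\}$ is the relative entropy of $N(a,I+U)$ with respect to $N(0,I)$. Gaussians maximize entropy at fixed covariance, so this is at most the relative entropy of the conditional law of $\xi$. The same holds for $\xi'$.

On $\{T=t\}$, the two conditional relative entropies sum to $-\log\Pr(T=t)$. Taking expectations proves the claim. ∎

### D.2 Proof of Theorem 4

*Step 1: the family.* Assume $\tau_{p-1}>0$. For $|\theta|\le\delta$, with $\delta^2\le\min\{\tau_{p-1},1/4\}$, let

$$
X_{t+1}=\theta X_{t+1-p}+\sqrt{1-\theta^2}\,\varepsilon_{t+1}.
$$

These processes belong to $\mathcal F$. Their autocovariances are $\gamma_{ip}=\theta^{|i|}$ and zero at other lags. The window covariance satisfies $\Gamma\succeq I/3$ and $\|\dot\Gamma\|\le8$, and the diagonal $p\times p$ blocks of $\dot\Gamma$ vanish.

The target is $\theta G$, where $G=X_{t+1-p}$ is an entry of $x_0$. Clipping the forecast to $[-\delta|G|,\delta|G|]$ does not increase regret, so we assume it is clipped.

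*Step 2: a finite simulation.* Fix $\epsilon\in(0,1)$ and put $R=\sqrt{L/\epsilon}$. With probability at least $1-\epsilon$, all observations lie in $[-R,R]$.

Simulate each head as follows. Clip the observations to $[-R,R]$. Round scores and values to multiples of $2^{-b'}$. Subtract the largest score, exponentiate, and round again. Form the numerator and denominator of (2) exactly, divide, and add the output noise.

The denominator is at least one. So when no observation is clipped, the error in each coordinate before adding noise is at most $CNR2^{-b'}$. Since $b\ge\log_2(2mL)$, some $b'=O_\epsilon(b)$ makes the Euclidean error at most $\epsilon2^{-b}/m$.

The two noisy outputs then differ by at most $\epsilon/m$ in total variation, given the same state. Coupling the heads in turn, the simulated and original forecasts agree with probability at least $1-2\epsilon$. The loss is at most $4\delta^2G^2$, so their regrets differ by at most $10\delta^2\sqrt\epsilon$.

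Now split patches $1,\ldots,N-1$ between two parties, with $x_0$ and the output noises public. The parties can run the simulation by exchanging one partial maximum and $p+1$ partial sums per head. This takes $O_\epsilon(mpb)$ bits. The simulated final state $T$ does not depend on the split.

*Step 3: reduction to independent patches.* Write $\mathbf X=Y+\xi/\sqrt3$, with $Y\sim N(0,\Gamma-I/3)$ independent of the standard normal $\xi$. Put $S=3\dot\Gamma$.

Given $\mathbf X$, the vector $\xi$ has mean $\Gamma^{-1}\mathbf X/\sqrt3$ and covariance $I-\Gamma^{-1}/3$. Since $\operatorname{tr}S=0$, substitution shows that the score of $\mathbf X$ equals

$$
\mathbb E\big(\tfrac12\xi^\top S\xi\mid\mathbf X\big).
$$

It therefore suffices to bound $\|\mathbb E(\frac12\xi^\top S\xi\mid T)\|_2$ for fixed $\theta$. Additional conditioning can only increase this norm. We condition on $Y$, the block $\xi_0$ for the latest patch, and the output noises.

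The terms involving $\xi_0$ have second moment at most $p\|S\|^2$. The diagonal blocks of $S$ vanish, so the remaining terms equal

$$
2\,\mathbb E_{\mathcal A}\big(\xi_{\mathcal A}^\top S_{\mathcal A\mathcal B}\,\xi_{\mathcal B}\big),
$$

where $(\mathcal A,\mathcal B)$ is a uniformly random split of the other patches.

For each split, condition further on the exchanged messages. Given the public variables, every message sequence occurs on a product set. Lemma 11 and the triangle inequality yield

$$
\|\mathbb E(\text{score}\mid T)\|_2^2\le C_\epsilon mpb.
$$

*Step 4: conclusion.* Choose $\delta^2=\min\{\tau_{p-1},\,1/4,\,1/(C_\epsilon mpb)\}$. Apply Lemma 7 with $y=x_0$ and $h=\operatorname{sign}G$, so that $\mathbb E\,hG=\sqrt{2/\pi}$.

The simulated forecast has Bayes regret at least $c_0\delta^2$, with $c_0$ independent of $\epsilon$. Fix $\epsilon$ so that $10\sqrt\epsilon\le c_0/2$. The original forecast then has Bayes regret at least $c_0\delta^2/2$. ∎

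### D.3 Proof of Corollary 5

For the three profiles, $\Psi(n)$ has order $\min\{1/r,r/n\}$, $(\log n)/n$ and $n^{-2\nu/(2\nu+1)}$, respectively. In (a), $\tau_{\lfloor p/2\rfloor}=0$. In (b), it is $O(1/L)$. Theorem 2 proves both cases.

In (c), the condition $p^{2\nu-1}\ge mb$ means $\tau_{p-1}\le1/(mpb)$. Theorems 2 and 4 then give (4).

For fixed $m$ and $p\le\sqrt L$, we have $d\asymp L/p$, and the two terms of (4) balance at $p\asymp L^{1/(2\nu+2)}$. For the remaining patch lengths, $p^{2\nu-1}<mb$. Theorem 4 bounds their regret below by a negative power of $\log L$, so they are not optimal. ∎

## E EXACT EFFICIENCY

### E.1 Preliminaries

Write $s_h=h^\top s$, and define

$$
S_n(h)=\Gamma_n(f_0)^{-1/2}\,\Gamma_n(f_0s_h)\,\Gamma_n(f_0)^{-1/2}.
$$

We use Szegő's limit theorem for products and inverses of Toeplitz matrices (Gray, 2006). Combined with polynomial approximation, it gives, for continuous $\phi$,

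$$
\frac1n\operatorname{tr}\phi(S_n(h))\to\int\phi(s_h),\qquad\frac1n\operatorname{tr}\{\phi(S_n(h))S_n(h')\}\to\int\phi(s_h)s_{h'}.\tag{9}
$$

The function $J_\alpha$ is convex and homogeneous of degree two, and $\alpha J_1\le J_\alpha\le J_1$. Thus $V_\alpha$ is continuous with quadratic growth, and its maximizers grow at most linearly.

Put $k=\lfloor\log L\rfloor$. Let $G_k$ be $G$ truncated to the latest $k$ observations, and let $\mu_0^{(p)}$ be $\mu_0$ truncated to the latest patch. By analyticity and spectral factorization, the oracle coefficients and their first two derivatives decay geometrically, uniformly near $\theta=0$. Hence, for fixed $M$ and uniformly in $\theta$,

$$
\|\mu_\theta-\mu_0^{(p)}-\theta^\top G_k\|_2=o(L^{-1/2}).
$$

The network knows $\mu_0^{(p)}$, so the problem reduces to estimating $\theta^\top G_k$. The Gaussian law of $G_k$ under $f_\theta$ converges uniformly to that of $G$ under $f_0$.

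### E.2 Lower bound in Theorem 3

Given $\epsilon>0$, choose a bounded continuous map $\eta$ with

$$
\mathbb E\{2\eta(G)^\top G-J_\alpha(\eta(G))\}\ge\mathbb EV_\alpha(G)-\epsilon.
$$

Such a map exists by $L^2$ approximation of a maximizer. Apply Lemma 7 with $\delta=M/\sqrt L$ and $h=\eta(G_k)$. The prior term is at most $C_\eta\sqrt L/M$.

By Lemma 1, the network makes $D=(\alpha+o(1))L$ measurements. The matrix in (5) differs from $S_L(h)$ by $o(1)$ in operator norm. By (9),

$$
\frac1{2L}\|S_L(h)\|_{(D)}^2\to J_\alpha(h).
$$

The convergence is uniform for bounded $h$, because these functions are equi-Lipschitz there. Since $k^2=o(L)$, Lemma 8 gives

$$
\|\mathbb E(Q\mid\theta,T)\|_2^2\le L\{\mathbb EJ_\alpha(\eta(G))+o(1)\}.
$$

Use Lemma 7 and the inequality $u^2/v^2\ge2u-v^2$. The result is

$$
\liminf_LL\,\mathfrak R^M\ge2\,\mathbb E\,\eta(G)^\top G-\Big\{C_\eta/M+\sqrt{\mathbb EJ_\alpha(\eta(G))}\Big\}^2.
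$$

Let $M\to\infty$ and then $\epsilon\to0$.

### E.3 Upper bound in Theorem 3

*Step 1: the optimal frequencies.* Fix $g\ne0$ in the support of $G$, and let $h$ attain $V_\alpha(g)>0$.

The function $s_h$ is not constant. Otherwise $h$ would only rescale the spectrum to first order, which leaves the forecast unchanged. We would then have $h^\top G=0$, hence $h^\top g=0$, contradicting $V_\alpha(g)>0$.

By analyticity, the level sets of $s_h$ are null. The two suprema in $J_\alpha(h)$ therefore retain an essentially unique set $U=\{s_h>t_+\}\cup\{s_h<t_-\}$, where $t_-\le0\le t_+$. By the envelope theorem, $J_\alpha$ is differentiable at $h$, with gradient $\int_Us_h\,s$. The first-order condition gives

$$
\frac12\int_Us_h\,s=g,\qquad\frac12\int_Us_h^2=V_\alpha(g).
$$

Approximate $u\mapsto u\,\mathbf 1\{u\notin[t_-,t_+]\}$ by a continuous function $\phi$ that preserves signs and vanishes on a slightly larger interval. We can arrange that

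$$
\Big|\frac12\int\phi(s_h)s-g\Big|\le\epsilon,\qquad\frac12\int\phi(s_h)^2\le V_\alpha(g)+\epsilon,\tag{10}
$$

and that the sets where $s_h$ lies above and below this interval each have measure less than $\alpha$.

*Step 2: realization by heads.* Put $B=\Gamma_p(f_0)^{-1/2}\phi(S_p(h))\Gamma_p(f_0)^{-1/2}$. By (9), for large $L$ it has at most $m-1$ positive and at most $m-1$ negative eigenvalues. Pairing them gives

$$
x^\top Bx=\sum_{a<m}\{(u_a^\top x)^2-(v_a^\top x)^2\}=\sum_{a<m}\{(u_a+v_a)^\top x\}\{(u_a-v_a)^\top x\}.
$$

A head with zero key returns the mean patch $\bar x$. With $\hat\Sigma=N^{-1}\sum_jx_jx_j^\top$, a head with key $\beta\kappa$ returns

$$
\bar x+\beta(\hat\Sigma-\bar x\bar x^\top)\kappa+O(\beta^2).
$$

The remainder is bounded by $C\beta^2|\kappa|^2\max_j|x_j|^3$. Take $\kappa=u_a+v_a$ and let $\beta\to0$. Then $m$ heads compute

$$
\hat\vartheta=\frac1{2L}\sum_j\{x_j^\top Bx_j-\operatorname{tr}\phi(S_p(h))\}
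$$

to arbitrary accuracy in $L^2$, uniformly in $\theta$.

*Step 3: bias and variance.* By (9),

$$
\mathbb E_\theta\hat\vartheta=\frac1{2p}\operatorname{tr}\{\phi(S_p(h))S_p(\theta)\}+O(|\theta|^2)=\frac12\int\phi(s_h)\,\theta^\top s+o(L^{-1/2}).
$$

Geometric decay of the autocovariances gives

$$
\|\Gamma_L(f_\theta)-I_N\otimes\Gamma_p(f_0)\|_{\rm F}^2=O(N+L|\theta|^2)=o(L).
$$

Consequently,

$$
L\operatorname{Var}_\theta\hat\vartheta=\frac1{2L}\operatorname{tr}\big[\{(I_N\otimes B)\Gamma_L(f_\theta)\}^2\big]\to\frac12\int\phi(s_h)^2.
$$

By (10), $\hat\vartheta$ estimates $\theta^\top g$ with bias at most $(CM\epsilon+o(1))/\sqrt L$ and variance at most $(V_\alpha(g)+\epsilon+o(1))/L$. For $g=0$, take $\hat\vartheta=0$.

*Step 4: choosing keys from the query.* Choose a finitely valued map $q$ that takes values in the support of $G$ and is continuous almost surely under its law. Require that

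$$
\|q(G)-G\|_2\le\epsilon,\qquad\mathbb EV_\alpha(q(G))\le\mathbb EV_\alpha(G)+\epsilon.
$$

Let the network use the statistic for $g=q(G_k)$. Its keys depend only on $x_0$, so it has one layer.

This choice depends only on $y$. By the first inequality of Lemma 8, it adds $O(k^2/L^2)=o(1/L)$ to the averaged variance. Replacing $G_k$ by $q(G_k)$ in the target costs at most $(CM\epsilon+o(1))/\sqrt L$ in $L^2$. Therefore

$$
\limsup_LL\,\mathfrak R^M\le\Big\{\sqrt{\mathbb EV_\alpha(G)+2\epsilon}+CM\epsilon\Big\}^2.
$$

Letting $\epsilon\to0$ for each $M$ completes the proof of Theorem 3. ∎
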